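\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\size}{\mathrm{size}}

\title{Reachability Analysis of Deep Neural Networks\\ with the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability analysis bounds the range of a deep neural network (DNN) over a box of inputs, up to a tolerance $\epsilon$. With $n$ input dimensions and Lipschitz constant $K$, methods based on Lipschitz optimisation need on the order of $(K/\epsilon)^n$ evaluations in the worst case. We show that the exponent can be lowered when $K$ is the product of the $\ell_p$ operator norms of the layers. For every fixed dimension, depth and $1\le p<\infty$, a deterministic algorithm returns guaranteed bounds after $(K/\epsilon)^{pn/(p+1)+o(1)}$ forward passes, whatever the width. It handles ReLU, sigmoid, tanh, softmax and max pooling, as well as arbitrary convex Lipschitz units of unbounded fan-in. The exponent $pn/(p+1)$ is optimal. This holds unconditionally for algorithms that use forward passes, and under the Strong Exponential Time Hypothesis for algorithms that read all the weights. Under the same hypothesis the exponent returns to $n$ at depth logarithmic in $K/\epsilon$.
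\end{abstract}

\section{Introduction}

Before a DNN is trusted with a safety-critical task, one wants to know every value that it can output on a given set of inputs. Ruan, Huang and Kwiatkowska~\cite{RHK} formalised this as the generic reachability problem: given a network $f$, a box of inputs and a Lipschitz function $o$ of the outputs, bound the minimum and maximum of $o\circ f$ to within $\epsilon$. Safety verification, output range analysis and robustness comparison are instances of it. They gave a nested optimisation algorithm with guaranteed error, together with an NP-completeness result. The attraction of their algorithm is that the number of evaluations does not depend on the number of neurons. It is governed by the dimension $n$, the tolerance, and a Lipschitz constant $K$ obtained layer by layer.

This independence has a price. Any algorithm that sees only the outputs needs $\Omega((K/\epsilon)^n)$ evaluations in the worst case, as many as a grid search. Exact methods avoid the dependence on $\epsilon$, but they need piecewise linear layers, and their worst-case bounds are high powers of the width.

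This paper determines the best exponent that is possible without such a dependence on the width. Let $K$ be the product of the $\ell_p$ operator norms of the layers, and let $L$ be the number of hidden layers. For every $\eta>0$ we solve the reachability problem with
\[
C_0^{\,L}\,(K/\epsilon)^{\frac{p}{p+1}n+\eta}
\]
forward passes, where $C_0$ depends only on $n,p,\eta$ (Theorem~\ref{thm:main}). Up to $\eta$, the exponent is thus $n/2$ for $p=1$ and $2n/3$ for spectral norms. The bound does not depend on the width, the size of the pooling windows or the number of classes. We prove matching lower bounds in every dimension (Theorems~\ref{thm:query} and~\ref{thm:seth}). We also show, conditionally, that the exponential dependence on $L$ is necessary.

The algorithm uses the hidden values that a forward pass computes anyway. On a simplex of inputs, these values certify how far each unit is from being affine. We combine all units of all layers into one convex function, giving larger weights to those that are further from affine. Refining the simplex for this one function then reduces the total error at the optimal rate.

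\section{Related Works}

We review earlier bounds for the problem, and then the sources of our tools.

\vspace{2mm}\noindent{\bf Lipschitz Optimisation}
The algorithm of~\cite{RHK} nests the one-dimensional method of Piyavskii~\cite{Piy}, and ReachLipBnB~\cite{ESF} uses Lipschitz bounds within branch and bound. Bachoc, Cesari and Gerchinovitz~\cite{BCG} characterised the instance-dependent cost of certified Lipschitz optimisation up to a logarithm, and Zhao~\cite{Zhao} has sharpened their lower bound. The worst case in this model is of order $(K/\epsilon)^n$. We avoid that barrier by looking at the hidden layers.

\vspace{2mm}\noindent{\bf Complexity of Verification}
Exact reachability for ReLU networks is NP-complete~\cite{Katz,SL}, even with one input and width four~\cite{BCCW}. Froese, Grillo, Hertrich and Stargalla~\cite{FGHS} solve it in time $\mathrm{width}^{Ln}\poly(\size)$, and prove parameterised lower bounds in the dimension and in the depth. These results do not determine the exponent of $K/\epsilon$. Our reduction decodes bits with the tent map, familiar from Telgarsky's depth separation~\cite{Tel}, and tests literals as in~\cite{RHK}. Encoding many variables in one input is not new~\cite{BCCW}. Our task is to do it with the smallest possible product of norms. Sign matrices were used for lower bounds under spectral norm constraints in~\cite{VSS}.

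\vspace{2mm}\noindent{\bf Convex Approximation}
Control functions come from the theory of delta-convex mappings~\cite{VZ}. A Lipschitz convex function on a cube can be approximated with $O(\epsilon^{-n/2})$ affine pieces~\cite{Dud}. A ReLU network is a difference of convex functions~\cite{ZNL}, which already suggests the exponent $n/2$ for such networks when $p=1$. For $1<p<\infty$, however, the Lipschitz constants in that decomposition can exceed $K$ by powers of the width. Lemma~\ref{lem:cover} is a functional version of the covering by Macbeath regions due to Ewald, Larman and Rogers~\cite{ELR} and Arya, da Fonseca and Mount~\cite{AFM}. We prove the form that we need. The quantity $1+1/p$ is known as the smoothness threshold for the action of $u\mapsto|u|$ on Besov spaces~\cite{BM}. For $p=2$ and a single layer, a similar gain underlies Matou\v{s}ek's approximation of zonoids~\cite{Mat}.

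\section{Convex Control of DNNs}

This section identifies a property of the usual layers that is stronger than Lipschitz continuity. We write $\|\cdot\|$ for the $\ell_p$ norm and its operator norm, and $|\cdot|$ for the Euclidean norm. Lipschitz constants refer to $\|\cdot\|$ unless stated otherwise.

\begin{definition}[Admissible Unit]
A map $\sigma:\R^d\to\R^{d'}$ is \emph{admissible} if it is $1$-Lipschitz and has a \emph{control function}, that is, a convex $1$-Lipschitz $\rho:\R^d\to\R$ such that every convex combination satisfies
\begin{equation}\label{eq:control}
\Big\|\sum_k\lambda_k\sigma(y_k)-\sigma\Big(\sum_k\lambda_ky_k\Big)\Big\|
\le\sum_k\lambda_k\rho(y_k)-\rho\Big(\sum_k\lambda_ky_k\Big).
\end{equation}
\end{definition}

\begin{definition}[Network]
A network $f:\R^n\to\R^m$ with $L\ge1$ hidden layers is given by
\[
h^0(x)=x,\qquad z^\ell=W_\ell h^{\ell-1}+b_\ell,\qquad
h^\ell=\big(\sigma^\ell_i(z^\ell_i)\big)_i,\qquad f=z^{L+1}.
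\]
Here the $z^\ell_i$ are disjoint blocks of coordinates of $z^\ell$, and the $\sigma_i^\ell$ are admissible. The network comes with positive bounds $K_\ell\ge\|W_\ell\|$, and we put $K=K_1\cdots K_{L+1}$.
\end{definition}

The number and the sizes of the blocks are unrestricted. Overlapping windows are obtained by copying coordinates in $W_\ell$.

\begin{theorem}\label{thm:units}
The following units are admissible, in every dimension:
\begin{enumerate}
\item real-valued convex or concave $1$-Lipschitz functions, including the identity, ReLU, the absolute value and the maximum;
\item $\tanh$, and $4$ times the sigmoid;
\item $1/2$ times softmax;
\item for $p=2$, $1/22$ times the contrast normalisation $z/(1+|z|^2)^\gamma$, where $1/2\le\gamma\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $C^2$ maps, \eqref{eq:control} follows from $\|D^2\sigma(v,v)\|\le D^2\rho(v,v)$. Indeed, $\rho-\psi\circ\sigma$ is then convex for every linear functional $\psi$ of norm one.

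(1) Take $\rho=\pm\sigma$.

(2) The function $\rho(t)=|t|-\tanh|t|$ has $|\rho'|\le1$ and $\rho''=|\tanh''|$. Four times the sigmoid is $2+2\tanh(t/2)$, which is controlled by $2\rho(t/2)$.

(3) Let $\pi$ be softmax and $\rho(z)=\log\sum_je^{z_j}$, which is $1$-Lipschitz. Let $\bar v$ and $V$ be the mean and variance of $v$ under $\pi(z)$. Then
\[
D\pi_j(v)=\pi_j(v_j-\bar v),\quad D^2\pi_j(v,v)=\pi_j\big((v_j-\bar v)^2-V\big),\quad D^2\rho(v,v)=V.
\]
Hence $\|D\pi(v)\|_1\le\|v\|_\infty$ and $\|D^2\pi(v,v)\|_1\le2V$.

(4) Differentiating the unscaled map gives $|D\sigma(v)|\le3|v|$ and $|D^2\sigma(v,v)|\le14|v|^2/(1+|z|^2)$. The function $\int_0^{|z|}\arctan t\,dt$ has Lipschitz constant less than $22/14$, and the eigenvalues of its Hessian are at least $1/(1+|z|^2)$.
\end{proof}

The scaling factors can be moved into the next matrix. This changes $K$ by a factor $2^{O(L)}$, which our bound absorbs. In particular, for spectral norms we cover all the layers whose Lipschitz continuity is discussed in~\cite[Section~3]{RHK}.

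\section{Problem Formulation}

We take the input box to be $X=[0,1]^n$. Other boxes are handled by changing $W_1$ and $b_1$.

\begin{definition}[Reachability]
Given a network $f$, a $1$-Lipschitz $o:\R^m\to\R$ and $0<\epsilon\le K$, put $w=o\circ f$ and $\Lambda=K/\epsilon$. The reachability problem asks for $\underline w$ and $\overline w$ with
\[
\min_Xw-\epsilon\le\underline w\le\min_Xw,\qquad
\max_Xw\le\overline w\le\max_Xw+\epsilon .
\]
The instance is \emph{scalar} if $m=1$ and $o$ is the identity.
\end{definition}

A convex or concave $o$ can be appended to the network as one more unit. After scaling, this applies to the functions $c_j$ and $\max_i(c_i-c_j)$ of the output $c$, which express output range analysis and safety in~\cite{RHK}. Both problems are therefore scalar.

\begin{definition}[Cost Models]
A \emph{forward pass} at $x\in\R^n$ returns $z^1(x),\dots,z^{L+1}(x)$. A \emph{forward-pass algorithm} knows the units, their control functions, the $K_\ell$, $o$ and $\epsilon$. It accesses the weights and biases only through forward passes.

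A \emph{rational instance} is a scalar instance with rational data whose units are ReLU, maximum or absolute value. Its bit length is denoted by $\size$.
\end{definition}

Outputs alone are not enough to improve the exponent. Divide $X$ into $B^n$ equal cubes. For each centre $c$, the network $\relu(1-2B\|x-c\|_1)$ has two hidden layers and $K=O(B)$. It reaches $1$ and vanishes outside its own cube. With $\epsilon=1/3$, distinguishing these networks from zero takes $\Omega(\Lambda^n)$ output evaluations.

\section{Reachability with Guarantees}

We now prove the main result.

\begin{theorem}\label{thm:main}
Fix $n\ge1$, $1\le p<\infty$ and $\eta>0$. There are a constant $C_0$ and a deterministic forward-pass algorithm that solves the reachability problem with at most
\[
N=C_0^{\,L}\,\Lambda^{pn/(p+1)+\eta}
\]
forward passes. On scalar instances, its other work per pass consists of $O(1)$ evaluations of each control function and a number of real operations linear in the number of neurons. For rational $p$, it solves rational instances in $N\cdot\poly(\size)$ bit operations.
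\end{theorem}

In particular, the exponent is $pn/(p+1)+o(1)$ whenever $L=o(\log\Lambda)$. We first give an error certificate on a simplex. We then show how to refine a simplex for one convex function, and finally for a whole network. The constants $c,C,C_1,C_2,C_3$ in this section are positive and depend only on $n$.

\subsection{Error Certificate}

Let $S$ be a simplex with vertices $v_0,\dots,v_n$ and centroid $\bar v$. Its \emph{core} is its image under the homothety with centre $\bar v$ and ratio $1/2$. Let $A_Sg$ be the affine map that agrees with a map $g$ at the vertices. For convex $g:\R^n\to\R$, put
\[
J(g,S)=\sum_{k=0}^ng(v_k)-(n+1)g(\bar v)\ \ge0 .
\]
This is linear in $g$, vanishes for affine $g$, and is invariant under affine changes of coordinates. Moreover,
\begin{equation}\label{eq:jensen}
0\le A_Sg-g\le J(g,S)\quad\text{on }S.
\end{equation}
To see this, note that $u=A_Sg-g$ is concave and nonnegative on $S$. For $x\in S$ we can write $\bar v=(x+nx')/(n+1)$ with $x'\in S$. Thus $u(x)\le(n+1)u(\bar v)=J(g,S)$.

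Put $P_\ell=K_{\ell+1}\cdots K_{L+1}$, with $P_{L+1}=1$. For $1\le\ell\le L$ define
\begin{align}
e^\ell_i(S)&=J(\rho^\ell_i\circ A_Sz^\ell_i,S)\notag\\
&=\sum_k\rho^\ell_i\big(z^\ell_i(v_k)\big)-(n+1)\,\rho^\ell_i\Big(\frac1{n+1}\sum_kz^\ell_i(v_k)\Big),\label{eq:e}\\
D_\ell(S)&=P_\ell\,\big\|(e^\ell_i(S))_i\big\| .\notag
\end{align}
These numbers are computed from $n+1$ forward passes.

\begin{lemma}\label{lem:cert}
For $x\in S$ and $1\le\ell\le L+1$,
\[
P_\ell\,\|z^\ell(x)-A_Sz^\ell(x)\|\le\sum_{j<\ell}D_j(S).
\]
\end{lemma}

\begin{proof}
The map $z^1$ is affine, which settles $\ell=1$. For a unit of layer $\ell$, dropping the superscript, we have
\[
h_i-A_Sh_i=\big[\sigma_i(z_i)-\sigma_i(A_Sz_i)\big]+\big[\sigma_i(A_Sz_i)-A_S(\sigma_i\circ z_i)\big].
\]
The first bracket has norm at most $\|z_i-A_Sz_i\|$. The second has norm at most $e_i(S)$, by \eqref{eq:control} and \eqref{eq:jensen}. Take the $\ell_p$ norm over $i$ and use $z^{\ell+1}-A_Sz^{\ell+1}=W_{\ell+1}(h^\ell-A_Sh^\ell)$. This gives
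\[
P_{\ell+1}\|z^{\ell+1}-A_Sz^{\ell+1}\|\le P_\ell\|z^\ell-A_Sz^\ell\|+D_\ell(S),
\]
and the claim follows by induction.
\end{proof}

\subsection{The Case of One Convex Function}

Fix a simplex $\Delta\subset\R^n$ with rational vertices and centroid $0$.

\begin{lemma}\label{lem:cover}
For every sufficiently large integer $r$ there is a finite family $\mathcal F$ of simplices in $\Delta$, with rational vertices, that has the following properties.
\begin{enumerate}
\item[(a)] For every convex $g$ and every $S'\in\mathcal F$, we have $J(g,S')\le C_1r^{-1}J(g,\Delta)$.
\item[(b)] For every convex $G$ there are at most $C_1r^n$ members $S'$ of $\mathcal F$ whose cores cover the core of $\Delta$ and which satisfy $J(G,S')\le C_1r^{-2}J(G,\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All distances in this proof are Euclidean. Take $r$ so large that the closed $1/r$-neighbourhood of $\frac12\Delta$ lies in $\frac34\Delta$. Put $\delta=r^{-2}$ and $\kappa=1/(72n^{3/2})$. Fix a rational grid that has a point within $\kappa\delta/3$ of every point of $\R^n$. Let $\mathcal F$ consist of the simplices in $\frac34\Delta$ that have vertices on this grid and diameter at most $2/r$.

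By \eqref{eq:jensen}, the convex function $g-A_\Delta g$ takes values in $[-J(g,\Delta),0]$ on $\Delta$. It is therefore $CJ(g,\Delta)$-Lipschitz on $\frac34\Delta$, which proves (a).

For (b), subtract $A_\Delta G$ and rescale. It then suffices to obtain $J(G,S')\le(n+1)\delta$ when $G$ is $1$-Lipschitz on $\frac34\Delta$. Replacing $G(x)$ by $\min_{y\in\frac34\Delta}(G(y)+|x-y|)$, which agrees with it on $\frac34\Delta$, we may assume that $G$ is convex and $1$-Lipschitz on $\R^n$. Put $F(x)=G(x)+|x|^2/2$ and
\[
M(x)=\{v: F(x+v)+F(x-v)-2F(x)\le\delta\}.
\]
This is a symmetric convex body. It contains the ball of radius $\delta/3$ and lies in the ball of radius $1/r$.

\emph{Step 1: $M(x)$ varies slowly.} Let $a_x$ be an affine function supporting $F$ at $x$. By the definition of $M(x)$ and convexity,
\begin{equation}\label{eq:flat}
0\le F-a_x\le t\delta\quad\text{on }x+tM(x),\qquad 0\le t\le1 .
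\end{equation}
If $u,v\in\frac14M(x)$, then \eqref{eq:flat} with $t=1/2$ shows that $v\in M(x+u)$. If $u\in\frac1{16}M(x)$, it follows that $-u\in\frac14M(x+u)$, so the same argument applies with $x$ and $x+u$ exchanged. Hence
\begin{equation}\label{eq:slow}
\tfrac14M(x)\subset M(x+u)\subset4M(x)\qquad\text{for }u\in\tfrac1{16}M(x).
\end{equation}

\emph{Step 2: if $M(x)$ is small, there are many approximate slopes.} Consider the convex body
\[
\Xi(x)=\{\xi: F(y)\ge F(x)+\xi\cdot(y-x)-\delta\ \text{ for all }y\}.
\]
The standard formula for its support function \cite[Section~23]{Roc} is
\[
\max_{\xi\in\Xi(x)}\xi\cdot v=\inf_{t>0}\frac{F(x+tv)-F(x)+\delta}{t}.
\]
Let $v\notin M(x)$ and $\gamma(t)=(F-a_x)(x+tv)$, so that $\gamma(1)+\gamma(-1)>\delta$. Treating $t\le1$ and $t\ge1$ separately gives $(\gamma(\pm t)+\delta)/t\ge\min\{\delta,\gamma(\pm1)\}$ for all $t>0$. Therefore
\[
\max_{\xi,\xi'\in\Xi(x)}(\xi-\xi')\cdot v\ge\min\{\delta,\gamma(1)\}+\min\{\delta,\gamma(-1)\}\ge\delta .
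\]
By John's theorem, a translate of $\Xi(x)$ lies between a centred ellipsoid $E$ and $nE$. The last inequality shows that $M(x)$ contains $\frac{\delta}{2n}E^\circ$, where $E^\circ$ is the polar of $E$. Since $\vol E\cdot\vol E^\circ$ depends only on $n$,
\begin{equation}\label{eq:polar}
\vol M(x)\cdot\vol\Xi(x)\ge c\,\delta^n .
\end{equation}

\emph{Step 3: there are few approximate slopes in total.} Consider the closed set $Z=\{(x,\xi):x\in\Delta,\ \xi\in\Xi(x)\}$. Taking $|y-x|=1$ in the definition of $\Xi(x)$ shows that $|\xi|\le|x|+3$ on $Z$. For two points of $Z$, adding the defining inequalities gives
\[
(\xi-\xi')\cdot(x-x')\ge-2\delta .
\]
So $x+\xi=x'+\xi'$ implies $|x-x'|\le\sqrt2/r$. Apply the volume-preserving map $(x,\xi)\mapsto(x,x+\xi)$, as in Minty's parametrisation of monotone operators. The second coordinate ranges over a bounded set, and each fibre has diameter at most $\sqrt2/r$. Hence $\vol Z\le Cr^{-n}$.

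\emph{Step 4: packing and covering.} Choose a maximal set of points $x_j\in\frac12\Delta$ for which the sets $x_j+\kappa M(x_j)$ are disjoint. By \eqref{eq:slow} and \eqref{eq:polar}, the part of $Z$ above each such set has volume at least $c(\kappa/4)^n\delta^n$. By Step~3 there are $O(r^{-n}\delta^{-n})=O(r^n)$ points.

Let $x\in\frac12\Delta$. By maximality, $x+\kappa M(x)$ meets some $x_j+\kappa M(x_j)$, say at $y$. Then \eqref{eq:slow} gives $M(x)\subset4M(y)\subset16M(x_j)$, so $x\in x_j+17\kappa M(x_j)$.

\emph{Step 5: passing to simplices.} Write $M=M(x_j)$. By John's theorem there is a centred ellipsoid $E'$ with $E'\subset M\subset\sqrt nE'$. Inscribe in $\frac12E'$ a simplex $U$ that is regular in the coordinates in which $E'$ is a ball. Then $U\subset\frac12M$, and the core of $U$ contains $\frac1{4n}E'\supset18\kappa M$.

Round the vertices of $x_j+U$ to the grid, and call the result $S_j$. Each vertex, and hence each vertex of the core, moves by a vector in $\kappa M$. So $S_j\subset x_j+M$. Comparing support functions shows that the core of $S_j$ still contains $x_j+17\kappa M$. Thus the $S_j$ belong to $\mathcal F$ and their cores cover $\frac12\Delta$. Finally, \eqref{eq:flat} gives $J(G,S_j)\le J(F-a_{x_j},S_j)\le(n+1)\delta$.
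\end{proof}

A \emph{refinement} of $\Delta$ is a subfamily of $\mathcal F$ with at most $C_1r^n$ members whose cores cover the core of $\Delta$. Refinements of another simplex $S$ are the images of these under a chosen affine bijection $\Delta\to S$. The list of refinements is finite and depends only on $n$ and $r$.

\subsection{The Case of a Deep Network}

The input of a deep unit is only approximately affine on $S$, and its approximation changes when $S$ is refined. By Lemma~\ref{lem:cert}, this change is bounded by the errors of strictly earlier layers. We can therefore absorb it by giving earlier layers more weight. Put $\tau=r^2$ and
\[
\Phi(S)=\Big(\sum_{\ell=1}^L\big(\tau^{L-\ell}D_\ell(S)\big)^p\Big)^{1/p}.
\]
Since $D_\ell\le\tau^{\ell-L}\Phi$, Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:cert}
\|f-A_Sf\|\le2\Phi(S)\quad\text{on }S.
\end{equation}

\begin{lemma}\label{lem:contract}
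Every simplex $S$ has a refinement all of whose members satisfy
\[
\Phi(S')\le C_2\,r^{-1-1/p}\,\Phi(S).
\]
\end{lemma}

\begin{proof}
Define convex functions and their weights by
\[
g^\ell_i=\tau^{L-\ell}P_\ell\cdot\rho^\ell_i\circ A_Sz^\ell_i,\qquad
J^\ell_i=J(g^\ell_i,S),\qquad
G=\sum_{\ell,i}(J^\ell_i)^{p-1}g^\ell_i ,
\]
with $0^0=1$. Then $J(G,S)=\Phi(S)^p$. Take the refinement that Lemma~\ref{lem:cover}(b) provides for $G$, and let $S'$ be a member of it. Using first (a) and then (b),
\begin{align}
\sum_{\ell,i}J(g^\ell_i,S')^p
&\le(C_1/r)^{p-1}\sum_{\ell,i}(J^\ell_i)^{p-1}J(g^\ell_i,S')\notag\\
&=(C_1/r)^{p-1}J(G,S')\le C_1^p\,r^{-p-1}\,\Phi(S)^p.\label{eq:frozen}
\end{align}

Let $v'_0,\dots,v'_n\in S$ be the vertices of $S'$. The number $J(\rho^\ell_i\circ A_Sz^\ell_i,S')$ is obtained from formula \eqref{eq:e} for $e^\ell_i(S')$ by replacing each $z^\ell_i(v'_k)$ with $A_Sz^\ell_i(v'_k)$. As $\rho_i^\ell$ is $1$-Lipschitz,
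\[
\tau^{L-\ell}P_\ell\,e^\ell_i(S')\le J(g^\ell_i,S')+2\tau^{L-\ell}P_\ell\sum_k\|z^\ell_i(v'_k)-A_Sz^\ell_i(v'_k)\| .
\]
By Lemma~\ref{lem:cert}, the $\ell_p$ norm over $i$ of the last term is at most
\[
2(n+1)\sum_{j<\ell}\tau^{-(\ell-j)}\cdot\tau^{L-j}D_j(S).
\]
As a sequence in $\ell$, this is a combination of shifts of $(\tau^{L-j}D_j(S))_j$ with geometrically decreasing coefficients. Its $\ell_p$ norm is at most $2(n+1)\Phi(S)/(\tau-1)$. Together with \eqref{eq:frozen}, we obtain
\[
\Phi(S')\le\Big(C_1r^{-1-1/p}+\frac{2(n+1)}{r^2-1}\Big)\Phi(S).
\]
Since $1+1/p\le2$, we can take $C_2=C_1+4(n+1)$.
\end{proof}

The contraction factor in this lemma depends on neither the width nor the depth. The depth enters only through the initial value of $\Phi$. Fix a rational simplex $S_0$ whose core contains $X$. By \eqref{eq:e}, we have $e^\ell_i(S_0)\le2\sum_k\|z^\ell_i(v_k)-z^\ell_i(v_0)\|$. As $z^\ell$ is $K_1\cdots K_\ell$-Lipschitz, this gives $D_\ell(S_0)\le CK$, and so
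\[
\Phi(S_0)\le C_3\tau^LK .
\]
We may assume $C_3\ge1$. Put $\theta=2C_2r^{-1-1/p}$, and fix $r$ so large that $\theta<1$ and
\[
a:=\frac{\log(C_1r^n)}{\log(1/\theta)}\le\frac{pn}{p+1}+\eta .
\]
The algorithm starts from $\{S_0\}$ and performs $R=\lceil\log(8C_3\tau^L\Lambda)/\log(1/\theta)\rceil$ rounds. In each round it treats every current simplex $S$ as follows.
\begin{itemize}
\item Run forward passes at the vertices of all members of all refinements of $S$.
\item For each such member $S'$, compute a number between $\Phi(S')$ and $2\Phi(S')$.
\item Replace $S$ by a refinement for which the largest of these numbers is least.
\end{itemize}
We call the simplices that remain after the last round \emph{leaves}.

\subsubsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cores of the current simplices cover $X$ after every round. By Lemma~\ref{lem:contract}, each chosen $S'$ satisfies $\Phi(S')\le\theta\Phi(S)$. So every leaf has $\Phi\le\epsilon/8$, and $\|f-A_Sf\|\le\epsilon/4$ on it by \eqref{eq:cert}. The total number of simplices is
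\[
O\big((C_1r^n)^R\big)=O(\theta^{-aR})=O\big((r^{2L}\Lambda)^a\big).
\]
Each one needs $O(1)$ forward passes and $O(1)$ evaluations of $\Phi$. This gives the bound $N$.

For a scalar instance, minimise and maximise the affine function $A_Sf$ over $S\cap X$ for every leaf that meets $X$. These are linear programs of constant size. Return the overall minimum minus $\epsilon/4$ and the overall maximum plus $\epsilon/4$.

For a general $o$, take a finite subset of $X$ within distance $\epsilon/(4K)$ of every point of $X$. At each of its points $x$, evaluate $o(A_Sf(x))$ for a leaf $S$ containing $x$. The extreme values found are within $\epsilon/2$ of those of $w$, so it suffices to widen them by $\epsilon/2$. This uses no further forward passes.

Finally, consider a rational instance. Every simplex is the image of $\Delta$ under a composition of at most $R+1$ affine maps from a fixed finite set of rational maps. Its vertices thus have $O(R)=O(L+\log\Lambda)$ bits. The forward passes and the numbers \eqref{eq:e} can be computed exactly in polynomial time. For rational $p$, so can an approximation of $\Phi$ within a factor $2$.
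\end{proof}

\section{Proof of Optimality}

In this section we show that the exponent $pn/(p+1)=n/\beta$, where $\beta=1+1/p$, cannot be lowered.

\subsection{Construction of DNN}

We call the product $K$ the \emph{cost} of a network. When networks are composed, we merge the adjacent affine maps, so depths add and costs multiply. Irrational norm bounds are rounded up to rationals, losing a constant factor per layer.

Let $B$ be a power of two. For $0\le j<B$, the function
\[
\phi_j(x)=\relu(2Bx-2j)-2\relu(2Bx-2j-1)+\relu(2Bx-2j-2)
\]
is a hat of height $1$ supported on $[j/B,(j+1)/B]$. At most one hat is nonzero at any $x\in\R$. Let $H$ be the $B\times B$ Sylvester--Hadamard matrix, which has entries $\pm1$ and satisfies $H^{\mathsf T}H=BI$. Put $Y(x)=H\phi(x)\in\R^B$. Let $T(x)=1-|2x-1|$ be the tent map on $[0,1]$, and let $T^b$ be its $b$-th iterate.

\begin{lemma}\label{lem:gadget}
With ReLU and max pooling units,
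\begin{enumerate}
\item[(a)] $Y$ is computed with at most two hidden layers and cost $O(B^{\beta+1/p})$;
\item[(b)] $T^b$ is computed with at most three hidden layers, cost $O(2^{\beta b})$ and size $2^{O(b)}$.
\end{enumerate}
If $p\le2$, ReLU units alone suffice.
\end{lemma}

\begin{proof}
The layer of $3B$ ReLUs has norm $2B(3B)^{1/p}$. The block-diagonal matrix with blocks $(1,-2,1)$ has norm at most $4$. So $\phi$ has cost $O(B^\beta)$.

For $p\le2$, Riesz--Thorin interpolation between $\|H\|_{1\to1}=B$ and $\|H\|_{2\to2}=\sqrt B$ gives $\|H\|\le B^{1/p}$, which proves (a). For general $p$, use
\[
Y_t=\max_{j:H_{tj}=1}\phi_j-\max_{j:H_{tj}=-1}\phi_j ,
\]
omitting an empty maximum. Each $\phi_j$ is copied into $B$ windows, which has norm $B^{1/p}$, and taking the differences has norm at most $2$.

For (b), take $B=2^{b-1}$. Then
\[
T^b=\sum_j\phi_j=\frac1B\sum_t\big(\relu(Y_t)+\relu(-Y_t)\big).
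\]
This last stage has cost $2^{1/p}\cdot(2B)^{1-1/p}/B=2B^{-1/p}$.
\end{proof}

\subsection{Lower Bound on Forward Passes}

\begin{theorem}\label{thm:query}
Fix $n\ge1$ and $1\le p<\infty$. Every forward-pass algorithm for reachability needs $\Omega(\Lambda^{pn/(p+1)})$ passes in the worst case, even if it is randomised and may fail with probability $1/3$. This holds for scalar instances with at most three hidden layers of ReLU and max pooling units, and with ReLU units alone if $p\le2$.
\end{theorem}

\begin{proof}
We hide a bump so that only the output layer depends on its position. Compute $Y(x_1),\dots,Y(x_n)$ in parallel. For $s\in\{\pm1\}^n$ and $t,k\in\{0,\dots,B-1\}^n$, define
\[
y_{s,t}=\relu\Big(\sum_is_iY_{t_i}(x_i)-(n-1)\Big),\qquad
w_k=B^{-n}\sum_{s,t}\Big(\prod_is_iH_{t_ik_i}\Big)y_{s,t}.
\]
The two new matrices have norms at most $n(2^nB^{n-1})^{1/p}$ and $B^{-n}(2B)^{n-n/p}$. Their product is $n2^nB^{-1/p}$, so $w_k$ has cost $O(B^\beta)$.

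Given $x\in\R^n$, write $Y_t(x_i)=\alpha_iH_{tj_i}$, where $\alpha_i=\phi_{j_i}(x_i)\in[0,1]$. Then $y_{s,t}=0$ unless $s_i=H_{t_ij_i}$ for all $i$. In that case $y_{s,t}=\alpha:=\relu(\sum_i\alpha_i-n+1)$. By orthogonality,
\[
w_k(x)=\alpha\prod_i\Big(\frac1B\sum_{t_i}H_{t_ij_i}H_{t_ik_i}\Big)=\alpha\cdot\mathbf 1[j=k].
\]
So $w_k$ reaches $1$ and vanishes outside the open cube $\prod_i(k_i/B,(k_i+1)/B)$.

Take $\epsilon=1/3$, and suppose that the algorithm makes at most $Q$ passes. Run it on the network with the same hidden layers and bounds $K_\ell$, but with output weights zero. For some $k$, it queries the $k$-th cube with probability at most $Q/B^n$. Outside this cube, the forward passes of the two networks are identical. A correct answer has $\overline w\le1/3$ for the zero network and $\overline w\ge1$ for $w_k$. Hence $Q/B^n\ge1/3$. For a given large $\Lambda$ we can choose $B=\Omega(\Lambda^{1/\beta})$, enlarging $K_{L+1}$ so that $K/\epsilon=\Lambda$.
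\end{proof}

\subsection{Lower Bound on Running Time}

The Strong Exponential Time Hypothesis (SETH)~\cite{IP} states that for every $\delta>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

\begin{theorem}\label{thm:seth}
Assume SETH. Fix $n\ge1$, a rational $p\ge1$, $\eta>0$ and $c\ge1$.
\begin{enumerate}
\item[(a)] There is a constant $L_0$ such that rational instances with $L\le L_0$ cannot be solved in time $O(\Lambda^{pn/(p+1)-\eta}\,\size^c)$. This holds for ReLU and max pooling units, and for ReLU units alone if $p\le2$.
\item[(b)] Rational instances with $L\le\log_2\Lambda+3$ cannot be solved in time $2^{o(L)}\Lambda^{n-\eta}\,\size^c$. This holds for ReLU and absolute value units.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\eta<1/2$. Let $\varphi$ be a CNF formula. After padding, it has $\nu=ns$ variables, indexed by pairs $(i,j)$ with $1\le i\le n$ and $0\le j<s$. Below, $\poly$ denotes a polynomial in the length of $\varphi$.

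\emph{Variables.} Put
\[
y_{ij}(x)=2^{s-j+1}\big(T^j(x_i)-\tfrac12\big).
\]
Every pattern of signs of the $y_{ij}$ occurs at a point of $X$ where all $|y_{ij}|\ge1$. Indeed, for each $i$ set $t_s=1/2$. Going backwards, set $t_j=t_{j+1}/2$ for a negative sign and $t_j=1-t_{j+1}/2$ for a positive sign. With $x_i=t_0$ we have $T^j(x_i)=t_j\in(0,1)$. This is an odd multiple of $2^{j-s-1}$, so $y_{ij}$ is an odd integer with the required sign.

\emph{Reduction.} Represent a positive literal by $\relu(y_{ij})$ and a negative literal by $\relu(-y_{ij})$. Define
\[
w=\relu\Big(1-\sum_{\text{clauses}}\relu\Big(1-\sum_{\text{literals of the clause}}\relu(\pm y_{ij})\Big)\Big).
\]
If $\varphi$ is satisfiable, then $w=1$ at the point just constructed for a satisfying assignment. Otherwise, take any $x\in X$ and declare a variable true when $y_{ij}(x)>0$. Some clause is false, all its literals have value $0$, and $w(x)=0$. So reachability with $\epsilon=1/3$ decides $\varphi$.

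\emph{Assembling the network.} Compute each $y_{ij}$ by its own chain of layers. Pad the chains to equal depth with ReLUs acting on $T^j(x_i)\ge0$. The units are positively homogeneous, so we can rescale each chain to have norm bound $1$ in every matrix but the last. Copying the inputs has norm $s^{1/p}$, the chains run in parallel with block-diagonal matrices, and the three final layers have polynomial cost. The total cost is therefore at most $\poly$ times the largest cost of a chain.

(a) Fix an integer $q$. Write $T^j$ as a composition of at most $q$ maps $T^b$ with $b\le\lceil s/q\rceil$, and apply Lemma~\ref{lem:gadget}(b). The chain for $y_{ij}$ has cost $2^{O(q)}2^{s-j+\beta j}\le2^{O(q)}2^{\beta s}$. Thus
\[
L\le3q+3,\qquad\Lambda\le2^{\beta s}\poly,\qquad\size\le2^{ds/q}\poly,
\]
where $d$ does not depend on $q$. Choose $q\ge2cd/\eta$. The assumed algorithm decides $\varphi$ in time
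\[
2^{ns-\beta\eta s+cds/q}\poly\le2^{(1-\eta/(2n))\nu}\poly .
\]
The saving does not depend on the clause width, which contradicts SETH.

(b) One absolute value unit computes $T$ with cost $2$. Each chain then has depth $s$ and cost $2^{s+1}$. So $L=s+3$, and we can take $2^s\le\Lambda\le2^s\poly$ and $\size\le\poly$. The assumed algorithm runs in time $2^{(1-\eta/n+o(1))\nu}\poly$, again a contradiction.
\end{proof}

\section{Comparison with State-of-the-art Methods}

The table lists worst-case bounds for fixed $n$.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Method & Units & Cost\\
\hline
Lipschitz optimisation \cite{RHK,BCG,Zhao} & Lipschitz & $\Theta(\Lambda^n)$ evaluations\\
Region enumeration \cite{FGHS} & ReLU & time $\mathrm{width}^{Ln}\poly(\size)$\\
Theorem~\ref{thm:main} & admissible & $C_0^L\Lambda^{pn/(p+1)+\eta}$ passes\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Dependence on Network Size}
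Like Lipschitz optimisation, our algorithm uses a number of passes that is independent of the width. Region enumeration is exact and is faster on sufficiently narrow networks. By Theorem~\ref{thm:seth}(a), allowing a fixed polynomial in the size does not lower our exponent at all constant depths, unless SETH fails.

\vspace{2mm}\noindent{\bf Scope of the Improvement}
The gain is relative to the layerwise constant $K$, which can be much larger than the best Lipschitz constant of the network. It requires $L$ to be at most a small multiple of $\log\Lambda$, and Theorem~\ref{thm:seth}(b) shows that a restriction of this order is needed under SETH. For an arbitrary Lipschitz $o$, the saving concerns evaluations of the network and not those of $o$. The constant $C_0$ is large, and we make no claim about practical running times.

\section{Conclusion}

For networks of bounded depth and arbitrary width, the optimal exponent of $K/\epsilon$ in reachability analysis is $pn/(p+1)$, compared with $n$ for black-box Lipschitz optimisation. The upper bound needs only a convex control function for each unit, and the lower bounds need only ReLU and max pooling. It remains open to find the exact exponent when the depth is a small multiple of $\log(K/\epsilon)$, and to design a refinement rule with practical constants.

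\end{document}
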